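# Limits to Strengthening the Conservative Inference Rule for Multinomial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaffalon and Miranda derived the *conservative inference rule* (CIR) from near-ignorance about the process that makes data incomplete, and proposed to obtain stronger rules by assuming more about that process. We bound what such assumptions can achieve in multinomial sampling with a Dirichlet prior, when one variable is subject to an unknown missingness process and another is always observed. The new assumption may be any set of processes. We ask only that it *tolerate* a given family, meaning that it does not give exponentially small upper probability to events that the family makes likely.

Under a full-rank condition, we show that a coherent rule which learns the parameter under identically distributed processes cannot tolerate two different missingness mechanisms used in fixed proportions and unknown order, however close they are. Under the same condition, if a small fraction $p$ of the units may follow mechanisms of their own, the best limiting error is of exact order $p$. If all independently distributed processes are tolerated, every separately specified assumption gives back CIR in the limit, and in a binary example no assumption at all lowers CIR's limiting upper expectation of a conditional chance. Yet learning becomes possible once the process may look at the observed variable on an event of vanishing probability.

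## 1. Introduction

We consider a basic problem of learning from incomplete data: we want to know the chances of a variable $S$ given a variable $X$, from a sample in which some values of $X$ are missing.

Take the Asia network, the running example of Zaffalon and Miranda (2009). Let $X$ record a visit to Asia and $S$ the presence of tuberculosis. Patients are asked about travel at admission, and the diagnosis is made later. Whether an answer is recorded may depend on the answer itself, on the clerk on duty, and even on the answers of other patients. We assume only that, given the answers, it does not depend on the diagnoses.

This is their Assumption (BIP1) on the *unknown incompleteness process*. From it they derive CIR, which extends the rule of De Cooman and Zaffalon (2004) and here reports the range of the posteriors over all the completions of the sample. In their conclusions they propose to strengthen the assumptions on the unknown process, so as to reach rules that are more informative and still tenable. They regard it as tenable that the process is independently distributed (ID), but generally not that it is also identically distributed (IID).

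There seems to be ample room for such rules. If a fixed fraction of the answers is missing, the CIR interval for the chance of tuberculosis given a visit does not shrink to a point. Yet the frequency among the complete units estimates that chance under every process satisfying (BIP1), as long as enough units are complete. The parameter is identifiable, and CIR does not learn it.

We show that most of this room cannot be used. For finite spaces and a Dirichlet prior, our results are as follows.

- Under a full-rank condition, tolerating two different clerks in unknown order is incompatible with learning under all IID processes (Theorem 1 and Corollary 1).
- Under the same condition, tolerating a small fraction $p$ of exceptional units costs an error of order $p$, and this order is attained (Theorem 2).
- If all ID processes are tolerated, no choice of a conditional lower prevision for the unknown process improves on CIR in the limit (Theorem 3).
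- In a family of binary problems, the same is true of one end of the CIR interval for completely arbitrary sets of processes (Theorem 4 and Example 1).

The paper has two parts. Sections 2–5 give the setting, the results, their relation to earlier work and an example. Sections 6 and 7 contain the tools and the derivations, and Section 7.4 shows that a slight violation of (BIP1) achieves what no strengthening can. The proof of Theorem 2 is in Appendix A.

## 2. Coherent Lower Previsions

We need little from the theory of Walley (1991). A *gamble* is a bounded measurable function. A *coherent lower prevision* $\underline P$ is the lower envelope of a set $\mathcal M$ of expectations, and $\overline P$ is the upper envelope.

Let $W$ be a variable with finitely many values. The *regular extension* is
$$\underline R(g|w):=\inf\{P(g|w):P\in\mathcal M,\ P(w)>0\},$$
and $\overline R(g|w)$ is the corresponding supremum. We take them to be vacuous when $\overline P(w)=0$.

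The regular extension is coherent with $\underline P$. Moreover, any conditional lower prevision coherent with $\underline P$ is at most $\underline R(\cdot|w)$ wherever $\overline P(w)>0$ (Zaffalon & Miranda, 2009, Lemma 2). To bound the strength of all coherent rules, it is therefore enough to study the regular extension.

## 3. The Basic Setting

### 3.1 The Domain

Let $\mathcal X$ and $\mathcal S$ be finite sets with at least two elements each. The parameter $\Theta$ is a positive mass function on $\mathcal X\times\mathcal S$. It has a fixed Dirichlet prior $\pi$ with parameters $a_{xs}>0$. Given $\Theta=\theta$, the units $(X_i,S_i)$, $i=1,\dots,N$, are independent with law $\theta$. We write $\theta(x)$, $\theta(s)$ and $\theta(s|x)$ for marginals and conditionals, and put $\theta_*:=\min_{x,s}\theta(s|x)$.

Sequences are in bold. A complete sample $(\mathbf x,\mathbf s)$ has counts $n_{xs}$ and *type* $\hat\vartheta:=(n_{xs}/N)$. A dropped index is summed over. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. We use two standard facts about the prior predictive law $P$.

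**(D1)** For every positive $\theta$ there is $C$ such that, for all $N\ge2$,
$$P(\mathbf x,\mathbf s)\ge N^{-C}\prod_i\theta(x_i,s_i),\qquad N^{-C}\prod_i\theta(s_i|x_i)\le P(\mathbf s|\mathbf x)\le e^{-NH_{\hat\vartheta}(S|X)},$$
where $H$ denotes conditional entropy. Indeed, $P(\mathbf s|\mathbf x)=\int\prod_i\vartheta(s_i|x_i)\,\pi(d\vartheta)$ for a Dirichlet prior. The upper bound is the maximum of the integrand, and the lower bounds follow by integrating over a ball of radius $1/N$ around $\theta$.

**(D2)** For a continuous gamble $g$ on the parameter, $P(g|\mathbf x,\mathbf s)-g(\hat\vartheta)\to0$ uniformly for $\hat\vartheta$ in a compact set of positive mass functions. Indeed, the posterior mean is $\hat\vartheta+O(1/N)$ and the variances are $O(1/N)$.

### 3.2 The Incompleteness Process

We observe $\mathbf W=(\mathbf V,\mathbf S)$, where $V_i\in\{X_i,?\}$. In the notation of Zaffalon and Miranda, $\bar Y=\mathbf X$, $\bar W=\mathbf V$ and $Z=\Theta$, while $\hat Y=\mathbf S$ is subject to the trivial CAR process that hides nothing.

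A *process* is any conditional mass function $K(\mathbf v|\mathbf x)$ with $v_i\in\{x_i,?\}$. That it does not depend on $\mathbf s$ or $\theta$ is (BIP1). Let
$$Q_{\theta,K}(\mathbf x,\mathbf s,\mathbf v):=K(\mathbf v|\mathbf x)\prod_i\theta(x_i,s_i),$$
and let $P_K$ be the joint law obtained by drawing $\Theta$ from $\pi$.

Denote by $m_{xs}$ the number of units with $(v_i,s_i)=(x,s)$. Under any $Q_{\theta,K}$, and given $(\mathbf X,\mathbf V)$, this count is binomial with parameters $m_x$ and $\theta(s|x)$. Hence $m_{xs}/m_x$ estimates $\theta(s|x)$ with conditional mean squared error at most $1/(4m_x)$.

A *mechanism* is a vector $\kappa\in[0,1]^{\mathcal X}$, where $\kappa(x)$ is the probability of hiding the value $x$. An *ID process* applies a mechanism to each unit independently, and an *IID process* applies the same one to all. Under the IID process $\kappa$ the observation has law $\mu^N$, where $\mu=\mu_{\theta,\kappa}$ is given by
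$$\mu(x,s):=\theta(x,s)(1-\kappa(x)),\qquad \mu(?,s):=\sum_x\theta(x,s)\kappa(x).$$
We write $\mu(x):=\sum_s\mu(x,s)$ and $\mu(?,s)=\rho\,q(s)$, with $q$ a mass function.

The pair $(\theta,\kappa)$ is *positive* if $\theta>0$ and $0<\kappa<1$. It is *regular* if, in addition, the rows $\theta(\cdot|x)$ are linearly independent. This is our full-rank condition. For binary variables it says that $X$ and $S$ are dependent.

### 3.3 Stronger Assumptions

The joint from which CIR is derived is the lower envelope of all the $P_K$ (Zaffalon & Miranda, 2009, Section 7.1.3). These form a polytope, so every stronger coherent joint is the lower envelope of some of them.

**Definition 1** *A* model *is a sequence of nonempty sets $\mathcal C_N$ of processes. We write $\overline P$, $\underline R$ and $\overline R$ for the previsions determined by $\{P_K:K\in\mathcal C_N\}$. The* error *of the model is*
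$$\operatorname{err}_\theta(\mathbf w):=\max_{x,s}\max\big\{\overline R(\Theta(s|x)|\mathbf w)-\theta(s|x),\ \theta(s|x)-\underline R(\Theta(s|x)|\mathbf w)\big\}.$$
*The model* learns *at $(\theta,\kappa)$ if $E_{\mu^N}\operatorname{err}_\theta\to0$.*

A model need not be symmetric in the units, and its members need not be ID. Next we say what it means for a model to leave room for certain processes.

**Definition 2** *A model* tolerates *a family $(\mathcal F_N)$ of processes if the following holds for every positive $\theta$ and every $c>0$. Whenever events $E_N$ about $(\mathbf X,\mathbf S,\mathbf V)$ satisfy $\overline P(E_N)\le e^{-cN}$, we have*
$$\sup_{K\in\mathcal F_N}Q_{\theta,K}(E_N)\to0.$$

This is a version for upper probabilities of the *remote contiguity* of Kleijn (2021). It is a weak requirement. By (D1), it holds if each $K\in\mathcal F_N$ has a companion $K'\in\mathcal C_N$ with $K'\ge e^{-o(N)}K$, uniformly in $K$. For instance, $K'$ may be a mixture that gives $K$ the weight $e^{-\sqrt N}$ and spends the rest in any way. Since $E_N$ may be empty, the definition also applies along subsequences.

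The model made of all processes tolerates every family and gives CIR:
$$\overline R_{\rm CIR}(g|\mathbf w)=\max\{P(g|\mathbf x,\mathbf s):\mathbf x\text{ completes }\mathbf v\}.$$
For a positive pair, put
$$\mathcal N:=\{\vartheta:\ \vartheta(x,s)\ge\mu(x,s)\text{ and }\vartheta(s)=\theta(s)\text{ for all }x,s\}.$$
When the observed frequencies tend to $\mu$, the set of types of the completions tends to $\mathcal N$ in Hausdorff distance. So (D2) gives, for continuous $g$,
$$\overline R_{\rm CIR}(g|\mathbf W)\to\max_{\mathcal N}g\quad\text{in }\mu^N\text{-probability}.\tag{1}$$
For $\vartheta\in\mathcal N$ we write $\kappa_\vartheta(x):=1-\mu(x)/\vartheta(x)$.

## 4. How Far CIR Can Be Strengthened

Take mechanisms $\kappa_1,\dots,\kappa_l$ and positive weights $\omega_j$ that sum to one, and put $\kappa:=\sum_j\omega_j\kappa_j$. Their *shift family* consists of the ID processes that assign one of these mechanisms to each unit, in any order, with $\kappa_j$ assigned to $\omega_jN\pm N^{2/3}$ units. It describes clerks whose habits and workloads are known but whose shifts were not recorded.

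**Theorem 1** *Let $(\theta,\kappa)$ be positive and let $r$ be a positive mass function on $\mathcal S$. Define*
$$d_j:=\sum_x\theta(x)\big(\kappa_j(x)-\kappa(x)\big)\big(\theta(\cdot|x)-r\big),\qquad\Delta:=\sum_j\omega_j\|d_j\|^2.$$
*Let $\mu_t(x,s):=\mu(x,s)$ and $\mu_t(?,\cdot):=\rho\,(e^{-t}q+(1-e^{-t})r)$, and put $T:=5/4$. Every model that tolerates the shift family satisfies*
$$\liminf_N\frac1T\int_0^TE_{\mu_t^N}\operatorname{err}_\theta\,dt\ \ge\ \frac{\theta_*\Delta}5.$$
*In particular, the choice $r=q$ gives $\liminf_NE_{\mu^N}\operatorname{err}_\theta\ge\theta_*\Delta/5$.*

In the last bound the data come from an IID process, which may be missing completely at random. The error is caused merely by allowing that they might not. The theorem yields two exact criteria.

**Corollary 1** *Consider a shift family with $0<\kappa<1$.*

1. *Let $(\theta,\kappa)$ be regular. Some model tolerates the family and learns at $(\theta,\kappa)$ if and only if every $\kappa_j$ is a multiple of $\kappa$.*
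2. *Let $|\mathcal S|\ge|\mathcal X|$. Some model tolerates the family and learns at every regular pair if and only if $\kappa_1=\dots=\kappa_l$.*

Now let $\mathcal G_p$ be the family of ID processes whose mechanisms coincide outside some set of at most $pN$ units. For this family Theorem 1 is sharp up to a constant.

**Theorem 2** *There are models $\mathcal C^p$, tolerating $\mathcal G_p$, with the following properties. For every regular pair there are $c,C,p_0>0$ such that, for $0<p<p_0$:*

1. *every model that tolerates $\mathcal G_p$ has $\liminf_NE_{\mu^N}\operatorname{err}_\theta\ge cp$;*
2. *the model $\mathcal C^p$ has $\limsup_NE_{\mu^N}\operatorname{err}_\theta\le Cp$.*

*If $p=p_N\to0$, and in particular if $p=0$, then $\mathcal C^p$ learns at every regular pair.*

When all ID processes are tolerated, we can compare a model with CIR itself. Call a model *separately specified* if $\mathcal C_N$ is closed under replacing a row $K(\cdot|\mathbf x)$ by the same row of another member. This is what one obtains by repeating the derivation of CIR with another conditional lower prevision $\underline P_2(\bar W|\bar Y)$ in place of the vacuous one.

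**Theorem 3** *Let a separately specified model tolerate all ID processes. For every positive pair and every continuous gamble $g$,*
$$\overline R(g|\mathbf W)-\overline R_{\rm CIR}(g|\mathbf W)\to0\quad\text{in }\mu^N\text{-probability}.$$

By conjugacy the same holds for the lower previsions. For general models, we show that the completion under which $X$ best predicts $S$ cannot be discarded.

**Theorem 4** *Let $(\theta,\kappa)$ be positive. Assume that $H_\vartheta(S|X)$ has a unique minimiser $\vartheta^\circ$ on $\mathcal N$, and that $\sum_x\kappa_{\vartheta^\circ}(x)\le1$. Then every model that tolerates all ID processes satisfies*
$$\mu^N\big\{\overline R(g|\mathbf W)\le g(\vartheta^\circ)-\epsilon\big\}\to0$$
*for every continuous gamble $g$ and every $\epsilon>0$.*

### 4.1 Significance of the Results

Zaffalon and Miranda (2009, Section 5.2.2) object to the IID assumption on the grounds that incompleteness often results from human behaviour. Corollary 1 gives the cost of that objection. A model that learns at every regular pair has to treat as exponentially improbable some data that two slightly different clerks produce with non-vanishing probability. The events in the proof are observable, so such a model can be refuted by a test of exponentially small level.

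Theorem 2 locates the boundary: one can afford $o(N)$ exceptional units, but not a fixed fraction of them. Theorems 3 and 4 are also optimality results for CIR. It was known to be the strongest coherent rule for its own joint. They show that, in the stated cases, its limiting bounds survive a change of joint.

### 4.2 Comparison with Earlier Work

It is classical that complete-case analysis is valid when missingness depends only on the covariates (see Little & Zhang, 2011). Identification of the joint law under this condition was studied by d'Haultfœuille (2010), and its testability for coarse data by Plass et al. (2017).

The closest negative result we know is that of Reshidi, Thereze and Zhang (2025). They show that prior-by-prior updating leaves a non-degenerate limit set for Gaussian signals with ambiguous variances. Cheng (2026) restores learning in their setting by a different revision rule. These works start from one given set of product measures, in which one can pick the member least favourable to the observed sample.

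That argument is not available here. A tolerant model need not contain any ID process, because each may have been mixed with other processes that take over the posterior. Such mixing can work: Appendix A uses it to repair the IID case. The new content of Theorems 1, 3 and 4 is that they hold for every such repair in the stated classes.

Robins and Ritov (1997) exhibit another conflict between Bayesian and frequentist treatments of missing data. Theirs rests on a high-dimensional parameter and known selection probabilities, whereas ours occurs already in a $2\times2$ table.

## 5. An Example

**Example 1** Let both variables be binary, with $X$ uniform and $\theta(x|x)=\tau\in(1/2,1)$. Let the data be missing completely at random, with $\kappa\equiv\rho\in(0,1/2]$.

On $\mathcal N$, each $\vartheta(x|x)$ ranges over $[(1-\rho)\tau,\ \tau^\circ]$, where $\tau^\circ:=(1-\rho)\tau+\rho$. Since $1-\tau^\circ<(1-\rho)\tau$, the binary entropy on this interval is smallest exactly at $\tau^\circ$. So $H_\vartheta(S|X)$ has a unique minimiser $\vartheta^\circ$, which fills in each missing $X_i$ with $S_i$. It has $\kappa_{\vartheta^\circ}\equiv\rho$, and Theorem 4 applies. Together with (1), this shows that every model tolerating all ID processes has
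$$\overline R(\Theta(1|1)|\mathbf W)\to\tau^\circ$$
in probability, exactly as CIR does.

Take $\tau=0.75$ and $\rho=0.4$. The complete-case frequency tends to $0.75$, and the CIR interval to $[0.45,0.85]$. No model tolerating all ID processes lowers the $0.85$. No separately specified one raises the $0.45$ either.

Suppose instead that we tolerate only two clerks with equal workloads and mechanisms $(0.4-\eta,0.4+\eta)$ and $(0.4+\eta,0.4-\eta)$. With $r=q$ we get $\Delta=\eta^2/4$, so the limiting expected error is at least $\eta^2/80$. ◇

## 6. Resampling the Incomplete Units

The idea behind Theorem 1 is as follows. If a model's posteriors are accurate, then redrawing $S_i$ in the incomplete units cannot make a sample much less probable. But when two clerks select differently, redrawing gives $S$ different frequencies in their two groups of patients. This is exponentially improbable under every $P_K$, because the $S_i$ are exchangeable.

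Consider the continuous-time Markov chain on observations in which, independently for each $i$ with $v_i={?}$, the value $s_i$ is redrawn from $r$ at rate one. At time $t$ it takes $\mu^N$ to $\mu_t^N$. Let $L$ be its generator. The adjoint acts on a mass function $f$ by
$$L^*f(\mathbf v,\mathbf s)=\sum_{i:v_i=?}\Big[r(s_i)\sum_{s'}f(\mathbf v,\mathbf s^{i\to s'})-f(\mathbf v,\mathbf s)\Big],$$
where $\mathbf s^{i\to s'}$ has $s'$ in position $i$.

From now on $f(\mathbf w):=P_K(\mathbf w)$. Whether $f(\mathbf w)>0$ depends only on $\mathbf v$. The chain preserves $\mathbf v$ and the counts $m_{xs}$.

The first lemma rests on the leave-one-out identity familiar from Bayesian cross-validation (Gelfand & Dey, 1994).

**Lemma 1** *Let $(\theta,\kappa)$ be positive and $\delta_N\to0$. Uniformly over $K\in\mathcal C_N$ and over $\mathbf w$ with $f(\mathbf w)>0$ and $\max_{x,s}|m_{xs}/N-\mu(x,s)|\le\delta_N$,*
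$$\frac{L^*f(\mathbf w)}{f(\mathbf w)}\le N\,\frac{\operatorname{err}_\theta(\mathbf w)}{\theta_*}+o(N).$$

*Proof.* If $(x_i,s_i)=(x,s)$, the Dirichlet predictive formula gives
$$\sum_{s'}P(\mathbf x,\mathbf s^{i\to s'})=P(\mathbf x,\mathbf s)\,\frac{n_x-1+a_x}{n_{xs}-1+a_{xs}}.$$
We have $f(\mathbf v,\mathbf s)=\sum_{\mathbf x}P(\mathbf x,\mathbf s)K(\mathbf v|\mathbf x)$, and $K$ does not depend on $\mathbf s$. Hence $L^*f(\mathbf w)/f(\mathbf w)=P_K(A|\mathbf w)$, where
$$A:=\sum_{x,s}(n_{xs}-m_{xs})\Big(r(s)\frac{n_x-1+a_x}{n_{xs}-1+a_{xs}}-1\Big).$$

Put $\phi_{xs}:=n_{xs}/n_x$. For every completion, $n_{xs}\ge m_{xs}$ is at least a fixed multiple of $N$. So $\phi_{xs}$ is bounded away from zero, and the fraction in $A$ equals $1/\phi_{xs}+O(1/N)$. Moreover,
$$\sum_{x,s}n_{xs}\big(r(s)/\phi_{xs}-1\big)=\sum_{x,s}\big(r(s)n_x-n_{xs}\big)=0.$$
Using $m_{xs}=N\mu(x)\theta(s|x)+o(N)$ and then $1-1/y\le y-1$, we obtain
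$$A=N\sum_{x,s}\mu(x)r(s)\Big(1-\frac{\theta(s|x)}{\phi_{xs}}\Big)+o(N)\le N\sum_{x,s}\mu(x)r(s)\,\frac{\phi_{xs}-\theta(s|x)}{\theta(s|x)}+o(N).$$

Finally, $P(\Theta(s|x)|\mathbf x,\mathbf s)=\phi_{xs}+O(1/N)$, and $\Theta$ is independent of $\mathbf V$ given the complete sample. Therefore
$$P_K(\phi_{xs}|\mathbf w)-\theta(s|x)\le\operatorname{err}_\theta(\mathbf w)+O(1/N).$$
The lemma follows because $\sum_{x,s}\mu(x)r(s)\le1$. □

The second lemma is the basic inequality of the relative entropy method of Yau (1991). We write $D$ for relative entropy.

**Lemma 2** *Let $\lambda_t$ be the law of the chain at time $t$, with $\lambda_0$ supported where $f>0$. Then*
$$D(\lambda_T\|f)\le D(\lambda_0\|f)+\int_0^TE_{\lambda_t}\Big[\frac{L^*f}f\Big]dt.$$

*Proof.* The communicating classes of the chain are closed. Restrict all sums to the classes that $\lambda_0$ charges. There $h_t:=\lambda_t/f$ is positive for $t>0$. By $\log y\le y-1$,
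$$\frac d{dt}D(\lambda_t\|f)=\sum\lambda_t\,L\log h_t\le\sum\lambda_t\frac{Lh_t}{h_t}=\sum f\,Lh_t=\sum\lambda_t\frac{L^*f}f.$$
Integrate, using the continuity of $D(\lambda_t\|f)$ at $t=0$. □

## 7. Derivation of the Limits

### 7.1 Mechanisms That Vary between Units

*Proof of Theorem 1.* Define
$$\Psi:=\frac1{T\theta_*}\int_0^Te^{tL}\operatorname{err}_\theta\,dt,$$
the expected time average of $\operatorname{err}_\theta/\theta_*$ as a function of the starting point. We must show that $\liminf_NE_{\mu^N}\Psi\ge\Delta/5$. Suppose not. Then there are $0<b<b'<\Delta/5$ such that $E_{\mu^N}\Psi\le b$ for infinitely many $N$, and we consider only these $N$. Since $\Psi\ge0$, Markov's inequality gives
$$\mu^N\{\Psi\le b'\}\ge1-b/b'=:2\alpha>0.$$

*Step 1: an event that the shift family makes likely.* For $\mathbf u\in\{1,\dots,l\}^N$, let $K_{\mathbf u}$ apply $\kappa_{u_i}$ to unit $i$. Let $E_{\mathbf u}$ be the set of $\mathbf w$ such that

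- $\Psi(\mathbf w)\le b'$, and
- every $(j,v,s)$ has frequency within $N^{-2/5}$ of $\omega_j\mu_{\theta,\kappa_j}(v,s)$ in $(\mathbf u,\mathbf v,\mathbf s)$.

Draw the $u_i$ independently from $\omega$, and then the data from $Q_{\theta,K_{\mathbf u}}$. The triples $(u_i,V_i,S_i)$ are IID and $\mathbf W$ has law $\mu^N$. So $\mathbf W\in E_{\mathbf u}$ with probability at least $2\alpha-o(1)$. For large $N$ we can thus fix $\mathbf u$ such that $E:=E_{\mathbf u}$ satisfies
$$Q_{\theta,K_{\mathbf u}}(E)\ge\alpha.\tag{2}$$
As $E$ is nonempty, the frequency condition puts $K_{\mathbf u}$ in the shift family.

*Step 2: an upper bound on the entropy.* Take any $K\in\mathcal C_N$ with $f(E)>0$, and start the chain from $\lambda_0:=f(\cdot|E)$. Lemma 1 applies at every state that the chain can reach. Lemma 2 then gives
$$D(\lambda_T\|f)\le-\log f(E)+NT\,E_{\lambda_0}\Psi+o(N)\le-\log f(E)+NTb'+o(N).\tag{3}$$

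*Step 3: a lower bound on the entropy.* Put $\beta:=1-e^{-T}$ and
$$\sigma_j(s):=\theta(s)+\beta\sum_x\theta(x)\kappa_j(x)\big(r(s)-\theta(s|x)\big).$$
Then $\sigma_j-\sum_k\omega_k\sigma_k=-\beta d_j$. Let $F$ be the event that every $(j,s)$ has frequency within $N^{-1/3}$ of $\omega_j\sigma_j(s)$ in $(\mathbf u,\mathbf s)$.

By time $T$, each incomplete unit has been redrawn with probability $\beta$, independently of the others. From any starting point in $E$, the expected frequency of $(j,s)$ is therefore $\omega_j\sigma_j(s)+O(N^{-2/5})$. Chebyshev's inequality gives $\lambda_T(F)\to1$, uniformly in $K$.

Under $P_K$ and given $\Theta$, the $S_i$ are IID with some law $\zeta$. Consider a table of counts of $(j,s)$ with row sums $N_j$ and row frequencies $\hat\sigma_j$. Its probability is at most $\exp(-\sum_jN_jD(\hat\sigma_j\|\zeta))$ (Cover & Thomas, 2006, Chapter 11). The sum is smallest when $\zeta$ is the pooled frequency $\hat\sigma:=\sum_jN_j\hat\sigma_j/N$. For a table in $F$, Pinsker's inequality bounds it from below by
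$$\tfrac12\sum_jN_j\|\hat\sigma_j-\hat\sigma\|^2=\tfrac12N\beta^2\Delta-o(N).$$
There are polynomially many tables, so $f(F)\le\exp(-\frac12N\beta^2\Delta+o(N))$. By data processing,
$$D(\lambda_T\|f)\ge\lambda_T(F)\log\frac1{f(F)}-\log2\ge\tfrac12N\beta^2\Delta-o(N).\tag{4}$$

*Step 4: conclusion.* For $T=5/4$ we have $\beta^2>1/2$, so $\frac12\beta^2\Delta>T\Delta/5>Tb'$. All the error terms are uniform in $K$. Hence (3) and (4) give $\overline P(E)\le e^{-cN}$ for some $c>0$ and all large $N$ under consideration. Together with (2), this contradicts tolerance. □

*Proof of Corollary 1.* For the first statement take $r=q$, and put $\rho_j:=\sum_x\theta(x)\kappa_j(x)$. Then
$$d_j=\sum_x\theta(x)\Big(\kappa_j(x)-\frac{\rho_j}\rho\kappa(x)\Big)\theta(\cdot|x).$$
By regularity, $d_j=0$ only if $\kappa_j$ is a multiple of $\kappa$. So Theorem 1 gives necessity.

Conversely, let every $\kappa_j$ be a multiple of $\kappa$, and take the model made of the shift family and the IID process $\kappa$. At each $\mathbf w$ the nonzero likelihood functions of its members are proportional. They therefore all give the posterior of the IID process, which is consistent (see the end of Appendix A).

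For the second statement, sufficiency is Theorem 2 with $p=0$. For necessity, let $\kappa_j\ne\kappa$ and fix $\theta$ such that $(\theta,\kappa)$ is regular. The vector $\sum_x\theta(x)(\kappa_j(x)-\kappa(x))\theta(\cdot|x)$ is nonzero, so $d_j$ vanishes for at most one $r$. We can therefore choose a row $r=\theta(\cdot|x_0)$ with $\Delta>0$. Put
$$y_t(x):=e^{-t}\theta(x)\kappa(x)+(1-e^{-t})\rho\,\mathbb I_{x_0}(x).$$
Then $\mu_t$ is the observed law of the regular pair
$$\theta^t(x,s):=(\mu(x)+y_t(x))\,\theta(s|x),\qquad\kappa^t(x):=\frac{y_t(x)}{\mu(x)+y_t(x)}.$$
The conditionals do not depend on $t$, so $\operatorname{err}_{\theta^t}=\operatorname{err}_\theta$. If a tolerant model learned at all these pairs, dominated convergence would contradict Theorem 1. □

### 7.2 Separately Specified Models

For $\vartheta\in\mathcal N$, define a law $\nu$ of $(X,S,V)$ by
$$\nu(x,s,x):=\mu(x,s),\qquad\nu(x,s,?):=\vartheta(x,s)-\mu(x,s).\tag{5}$$
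Its $(X,S)$-marginal is $\vartheta$ and its $(V,S)$-marginal is $\mu$. Its $(X,V)$-marginal is the one produced by $\vartheta$ and the mechanism $\kappa_\vartheta$. Thus $\nu$ may violate (BIP1), but events about $(\mathbf X,\mathbf V)$ alone cannot reveal this.

*Proof of Theorem 3.* Observations with $\overline P(\mathbf w)=0$ have vanishing probability by tolerance, and at the others $\overline R\le\overline R_{\rm CIR}$. By (1), it suffices to show that $\overline R(g|\mathbf W)\ge g(\vartheta)-o(1)$, with probability tending to one, for a dense set of $\vartheta\in\mathcal N$. By mixing with $\theta$, we may assume that $\vartheta(x,s)>\mu(x,s)$ everywhere.

Then both values of $v$ are possible under $\nu$ given any $(x,s)$. So $\nu(v|x,s)\le e^{-h}$ for some $h>0$, and (D1) gives
$$P(\mathbf x,\mathbf s)\ge N^{-C}e^{hN}\nu^N(\mathbf x,\mathbf s,\mathbf v).\tag{6}$$

Let $B$ be the set of pairs $(\mathbf x,\mathbf v)$ with $\sup_{K\in\mathcal C_N}K(\mathbf v|\mathbf x)\le e^{-hN/2}$. An ID process whose mechanisms are $0$–$1$ valued is a map $\gamma$ from $\mathbf x$ to $\mathbf v$. For any such map,
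$$\overline P\big(B\cap\{\mathbf V=\gamma(\mathbf X)\}\big)\le e^{-hN/2}.$$
Apply tolerance to the map $\gamma$ that maximises $Q_{\vartheta,\gamma}(B)$ for each $N$. It follows that this maximum tends to zero. The IID process $\kappa_\vartheta$ is a mixture of such maps, so $\nu^N(B)\to0$.

Let $G(\mathbf w)$ be the set of completions $\mathbf x$ such that $(\mathbf x,\mathbf v)\notin B$ and the type of $(\mathbf x,\mathbf s)$ is within $N^{-1/3}$ of $\vartheta$. Then $\nu^N\{\mathbf X\in G(\mathbf W)\}\to1$. Fix any $K_0\in\mathcal C_N$. By Markov's inequality, with $\mu^N$-probability tending to one,
$$\nu^N(G(\mathbf w)|\mathbf w)\ge\tfrac12\qquad\text{and}\qquad P_{K_0}(\mathbf w)\le N\mu^N(\mathbf w).$$

For such a $\mathbf w$, build $K\in\mathcal C_N$ row by row. For $\mathbf x\in G(\mathbf w)$ choose a row with $K(\mathbf v|\mathbf x)>e^{-hN/2}$, and keep the rows of $K_0$ elsewhere. By (6), the completions in $G(\mathbf w)$ contribute at least $\frac12N^{-C}e^{hN/2}\mu^N(\mathbf w)$ to $P_K(\mathbf w)$. The others contribute at most $N\mu^N(\mathbf w)$. Thus $P_K(G(\mathbf w)|\mathbf w)\to1$ uniformly, and (D2) gives $P_K(g|\mathbf w)\to g(\vartheta)$. □

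### 7.3 Arbitrary Models

*Proof of Theorem 4.* Let $\nu$ be given by (5) for $\vartheta^\circ$, and put $h:=H_\nu(S|X)$ and $h':=H_\nu(S|X,V)$. Choose $\delta>0$ such that $g\ge g(\vartheta^\circ)-\epsilon/3$ within distance $\delta$ of $\vartheta^\circ$. By compactness, there is $c>0$ such that $H_\vartheta(S|X)\ge h+4c$ for all $\vartheta\in\mathcal N$ at distance at least $\delta/2$ from $\vartheta^\circ$.

Let $G$ be the set of $\mathbf w$ with $\overline R(g|\mathbf w)\le g(\vartheta^\circ)-\epsilon$. Suppose that $\mu^N(G)\ge4\alpha>0$ for infinitely many $N$, and consider only these.

Call $(\mathbf x,\mathbf s,\mathbf v)$ *typical* if it has positive $\nu^N$-probability and its frequencies are within $N^{-1/3}$ of $\nu$. Let $U(\mathbf x,\mathbf v)$ be the set of $\mathbf s$ for which the triple is typical and $(\mathbf v,\mathbf s)\in G$. Put
$$F:=\{(\mathbf x,\mathbf v):\nu^N(U(\mathbf x,\mathbf v)|\mathbf x,\mathbf v)\ge\alpha\}.$$
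For large $N$ we have $\nu^N(F)\ge2\alpha$. Typical triples satisfy $\nu^N(\mathbf s|\mathbf x,\mathbf v)=e^{-Nh'+o(N)}$, so
$$|U(\mathbf x,\mathbf v)|=e^{Nh'+o(N)}\quad\text{on }F.\tag{7}$$

Since $\sum_x\kappa_{\vartheta^\circ}(x)\le1$, the mechanism $\kappa_{\vartheta^\circ}$ is a mixture of the zero mechanism and the indicators $\mathbb I_x$. Each of these hides at most one value, so it is an injective map. By averaging, there is an injective ID map $\gamma$ such that $F_\gamma:=F\cap\{\mathbf V=\gamma(\mathbf X)\}$ has $Q_{\vartheta^\circ,\gamma}(F_\gamma)\ge2\alpha$. For large $N$, tolerance supplies $K\in\mathcal C_N$ with $P_K(F_\gamma)>e^{-cN}$.

Let $E\subseteq G$ consist of the $(\mathbf v,\mathbf s)$ such that $\mathbf s\in U(\mathbf x,\mathbf v)$ for some $(\mathbf x,\mathbf v)\in F_\gamma$. By (BIP1), $P_K(\mathbf x,\mathbf s,\mathbf v)=P_K(\mathbf x,\mathbf v)P(\mathbf s|\mathbf x)$. So (D1) and (7) give
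$$P_K(E)\ge e^{N(h'-h-c)-o(N)}.$$

Let $B$ be the event that the type of $(\mathbf X,\mathbf S)$ is at distance at least $\delta$ from $\vartheta^\circ$. The completions of observations in $E$ have types within $o(1)$ of $\mathcal N$. Hence (D1) gives $P(\mathbf s|\mathbf x)\le e^{-N(h+3c)}$ on $E\cap B$, for large $N$. Because $\gamma$ is injective, (7) shows that each $\mathbf v$ occurs in $E$ with at most $e^{Nh'+o(N)}$ sequences $\mathbf s$. Therefore
$$P_K(E\cap B)\le e^{N(h'-h-3c)+o(N)}.$$

It follows that some $\mathbf w\in E$ has $P_K(\mathbf w)>0$ and $P_K(B|\mathbf w)\le e^{-cN}$. By (D2), $P_K(g|\mathbf w)\ge g(\vartheta^\circ)-\epsilon/2$ for large $N$. This contradicts $\mathbf w\in G$. □

### 7.4 Assumptions Discussed

Our convention for $\overline P(\mathbf w)=0$ plays no role. That event depends only on $\mathbf v$, and in every theorem tolerance makes its probability vanish. For Theorem 1, average over $\mathbf u$ and note that the $\mu_t$ have the same $V$-marginal as $\mu$. The lower bounds therefore hold for every updating rule that is coherent with the model.

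The essential assumption is that every member of the model satisfies (BIP1) *exactly*. To see this, call a completion *plausible* if
$$\Big|\frac{n_{xs}}{n_x}-\frac{m_{xs}}{m_x}\Big|\le\sqrt{\frac{\log N}{m_x}}\quad\text{for all }x,s\text{ with }m_x>0.$$
Given a process $K$, let $K^\dagger$ run $K$ and then hide all of $\mathbf x$ if $\mathbf x$ is not a plausible completion of the result. This last step looks at $\mathbf s$. Discarding implausible explanations is in the spirit of Cattaneo (2014) and Cheng (2026). Here it is built into the joint, so the rule remains a regular extension and is coherent.

**Proposition 1** *For all $\theta$ and $K$, the total variation distance between $Q_{\theta,K}$ and $Q_{\theta,K^\dagger}$ is at most $2|\mathcal X||\mathcal S|N^{-2}$. The set of all the $K^\dagger$ tolerates all processes and learns at every positive pair.*

*Proof.* Given $\mathbf X$, $\mathbf V$ and the counts $n_{xs}$, the complete units with value $x$ are a sample without replacement from all the units with that value. By Hoeffding's (1963) inequality, each condition fails with probability at most $2N^{-2}$. This proves the first claim, and tolerance follows from it and (D1).

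If the true completion is plausible, then $\mathbf w$ has positive upper probability. Every posterior at $\mathbf w$ is a mixture over plausible completions. So both ends of the interval for $\Theta(s|x)$ lie within $\sqrt{\log N/m_x}+O(1/m_x)$ of $m_{xs}/m_x$. At a positive pair $m_x$ grows linearly, and $m_{xs}/m_x\to\theta(s|x)$ in probability. □

## 8. Conclusions

We have asked how much can be gained over CIR by assuming more about the unknown process, for multinomial data with a Dirichlet prior and one fully observed variable. At regular pairs, a coherent rule cannot combine exact (BIP1), tolerance of a process that varies between units, and learning throughout. Any two of these can be had, by CIR, by the model $\mathcal C^0$ and by Proposition 1. This suggests looking for stronger rules among small perturbations of the assumptions behind CIR, as well as among strengthenings of them.

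Two questions remain open. We do not know whether the dependence on $\eta^2$ in Example 1 is optimal. Nor do we know the smallest limit set attainable by models that tolerate all ID processes without being separately specified; Theorem 4 identifies only one point that they must retain.

## Appendix A. Proof of Theorem 2

*Lower bound.* Choose $x_0$ with $\theta(\cdot|x_0)\ne q$. Put $\omega_2:=p/2$, $\kappa_2:=\mathbb I_{x_0}$, $\omega_1:=1-\omega_2$ and $\kappa_1:=(\kappa-\omega_2\kappa_2)/\omega_1$. For small $p$, $\kappa_1$ is a mechanism, and for large $N$ the shift family lies in $\mathcal G_p$. With $r=q$ we have $d_2=\theta(x_0)(\theta(\cdot|x_0)-q)\ne0$. Theorem 1 gives the claim with $c=\theta_*\|d_2\|^2/10$.

*The model.* A member of $\mathcal C^p_N$ is specified by a set $J$ of at most $pN$ units and a mechanism for each of them. On the other units it draws a single mechanism $k$ uniformly from $[0,1]^{\mathcal X}$ and applies it independently. For every $y\in[0,1]$,
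$$\int_0^1t^i(1-t)^{n-i}\,dt=\frac1{(n+1)\binom ni}\ge\frac{y^i(1-y)^{n-i}}{n+1}.$$
So each member of $\mathcal G_p$ is at most $(N+1)^{|\mathcal X|}$ times a member of $\mathcal C^p_N$. This gives tolerance.

*Upper bound.* We use a standard posterior concentration argument (Schwartz, 1965). Fix a regular pair $(\theta,\kappa)$. For any $(\vartheta,k)$ put $\mu':=\mu_{\vartheta,k}$ and $z:=\|\mu'-\mu\|$. We claim that
$$\max_x\|\vartheta(\cdot|x)-\theta(\cdot|x)\|\le C_1z,\qquad\|\vartheta-\theta\|\le C_1z.\tag{8}$$
The conditionals are the normalised rows $\mu'(x,\cdot)$ and $\mu(x,\cdot)$, so they differ by at most $2z/\mu(x)$. This bound is trivial if $\mu'(x)=0$. The $S$-marginals differ by at most $z$. Hence $\|\sum_x(\vartheta(x)-\theta(x))\theta(\cdot|x)\|=O(z)$, and linear independence of the rows gives (8).

Let the frequencies of $\mathbf w$ be within $\delta_N:=N^{-1/3}$ of $\mu$, which has probability tending to one. Take any member of $\mathcal C^p_N$, and condition on $\mathbf w$ and on the values $x_i$, $i\in J$. The posterior density of $(\vartheta,k)$ with respect to the prior is proportional to $e^{N\ell}$, where
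$$\ell:=\frac1N\sum_{i\notin J}\log\frac{\mu'(w_i)}{\mu(w_i)}+\frac1N\sum_{i\in J}\log\frac{\vartheta(x_i,s_i)}{\theta(x_i,s_i)}.$$
The counts outside $J$, divided by $N$, are within $p+\delta_N$ of $\mu$. In the first sum use $\log y\le2(\sqrt y-1)$ and $|\sqrt y-1|\le|y-1|$. In the second use $\log y\le y-1$ and (8). This gives
$$\ell\le-\sum_w\big(\sqrt{\mu'(w)}-\sqrt{\mu(w)}\big)^2+C_2(p+\delta_N)z\le-\frac{z^2}4+C_2(p+\delta_N)z,$$
where $C_2$ depends only on $(\theta,\kappa)$.

For fixed $\epsilon>0$ and large $N$, it follows that $\ell\le-\epsilon^2/8$ wherever $z\ge8C_2p+\epsilon$. On the other hand, $N\ell$ is bounded below on the ball of radius $1/N$ around $(\theta,\kappa)$, whose prior mass is only polynomially small. So the posterior mass of $\{z\ge8C_2p+\epsilon\}$ vanishes, uniformly in the member and in the values on $J$. By (8),
$$\operatorname{err}_\theta(\mathbf w)\le C_1(8C_2p+\epsilon)+o(1).$$
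As $\epsilon$ is arbitrary, this proves the upper bound and the statement for $p_N\to0$. □

The same argument, with $J=\emptyset$ and $k$ fixed at $\kappa$, shows that the posterior of the IID process $\kappa$ is consistent, as used in Corollary 1.
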